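# A Simple Constant Approximation for Weighted Reordering Buffer Management

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reordering buffer management problem, $n$ colored elements pass through a buffer of size $k$, which may be used to change their order. In the weighted case, each run of color $c$ in the output costs $w_c$. Im and Moseley gave a randomized $O(\log\log k\gamma)$-approximation for the offline problem, where $\gamma$ is the largest weight divided by the smallest.

We give a short proof of a stronger statement: the offline weighted problem has a deterministic polynomial-time $376$-approximation, for all $k$ and all color weights. The algorithm rounds a covering linear program by one threshold step and one local ratio step. The only outside result used is the ellipsoid method.

## 1 Introduction

A reordering buffer sits in front of a machine that pays for every change of context. Colored elements arrive one at a time, and up to $k$ of them may wait in the buffer. Whenever the output switches to color $c$, a cost $w_c>0$ is paid, and the aim is to minimize the total payment. The problem is *unweighted* if all $w_c$ are equal and *weighted* otherwise. It was introduced by Räcke, Sohler and Westermann [16], and even the unweighted case is NP-hard [1, 10]. We study the offline setting, where the whole input is known in advance.

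Avigdor-Elgrabli and Rabani [3] gave a constant approximation for the unweighted case. For the weighted case, Im and Moseley [14] gave a randomized $O(\log\log k\gamma)$-approximation, where $\gamma=\max_c w_c/\min_c w_c$. They later improved the ratio to $O(\log\log\log k\gamma)$ by combining several random procedures with a stronger linear program [15]. We know of no earlier constant approximation for the weighted case.

The algorithm of [14] builds its schedule from left to right, choosing each color by one of six rules. Each rule has its own charging argument. The harder ones compare the algorithm's buffer with the fractional buffer, and one also needs a concentration bound. Our rounding never looks at a buffer. It first chooses all the runs it will pay for, and a greedy procedure then turns them into a schedule.

**Results:** We prove the following theorem, which implies the main theorem of [14] (Theorem 1.1 there) and the bound of [15].

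**THEOREM 1.1.** *There is a deterministic polynomial-time $376$-approximation for the offline weighted reordering buffer management problem.*

The constant is not optimized, and for unit weights the ratio $66.0823$ of [14] is better.

The proof rests on two observations. First, the benefit of paying for one more run, as a function of time, is a trapezoid with sides of slope $\pm1$. Second, it suffices to over-satisfy the buffer constraint at a sparse set of times, and at those times every trapezoid behaves like three rectangles. What remains is a covering problem on a line.

**Other Related Work:** The other ingredients are adapted from earlier papers. Im and Moseley viewed the problem as a covering problem and added knapsack cover inequalities, first for unit weights [14, Section 4] and then for general weights [15]. These inequalities were brought to approximation algorithms by Carr et al. [9], and our version is close to Wolsey's inequalities for submodular cover [17]. Threshold rounding for this problem appears in [3, 14].

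Following a threshold step with a residual covering problem whose sizes are powers of two is the approach of [6, 11]. Covering by sloped profiles is studied in [5]. Our last step adapts the local ratio argument of Bar-Noy et al. [7] for covering demands on a line (see also [12]) to the case where only the tallest rectangle of each color counts. It is analyzed against a fixed fractional solution, as in the fractional local ratio method [8].

For the online problem, which we do not address, see [2, 4].

## 2 Preliminaries

We use the model of [14]. One element arrives at each time $1,\dots,n$. We may assume $k\le n$, and we put $N=n+k$. At each time $t\in[k+1,N]$, a schedule outputs one element that has arrived by time $t$. Every maximal run of color $c$ in the output costs $w_c$. Let $\mathsf{OPT}$ be the minimum cost. All times are integers, and $z^+=\max\{z,0\}$.

Let $A_c(t)$ be the number of elements of color $c$ that arrive by time $t$. Both $A_c(t)$ and $t-A_c(t)$ are nondecreasing in $t$.

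A *block* is a pair $b=(c,e)$ with $e\in[1,N]$. It has color $c(b)=c$ and cost $w_b=w_c$. It stands for a run that ends at time $e$ and leaves no element of color $c$ waiting. Counting backwards from $e$, we say that by time $t$ the block has *released*
$$r_b(t)=A_c(e)-(e-t)^+$$
elements. This number may be negative. Two properties follow directly.

- **(P1)** $r_b(t+j)=\min\{r_b(t)+j,\;A_c(e)\}$ for $j\ge0$. In particular, $r_b$ is nondecreasing and at most $A_c(e)$.
- **(P2)** For fixed $c$ and $t$, the value $r_{(c,e)}(t)$ is nondecreasing in $e$ for $e\le t$ and nonincreasing in $e$ for $e\ge t$. In particular, it is at most $A_c(t)$.

For a set $S$ of blocks, $S_c$ denotes its members of color $c$ and $w(S)$ its total cost. A maximum over the empty set is $0$. Define
$$r_{S,c}(t)=\max_{b\in S_c} r_b(t)^+,\qquad D_S(t)=t-k-\sum_c r_{S,c}(t).$$
We call $D_S(t)$ the *deficit*, and we call $S$ a *cover* if $D_S(t)\le0$ for all $t\in[1,N]$. By (P1),
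$$D_S(t')\le D_S(t)+(t'-t)\qquad\text{for } t\le t'. \tag{2.1}$$

**LEMMA 2.1.** *Some cover has cost at most $\mathsf{OPT}$. Conversely, any cover $S$ can be turned in polynomial time into a schedule of cost at most $w(S)$.*

*Proof.* Take an optimal schedule. If a run ends while an element of its color is waiting, move that element to the end of the run and delay the elements it overtakes by one step. This does not raise the cost. Working from left to right, we obtain an optimal schedule in which no run ends this way.

Let $S$ contain $(c,e)$ whenever a run of color $c$ ends at time $e$. The number of elements of color $c$ output by time $t$ is $r_b(t)$, where $b$ is the last run of color $c$ begun by time $t$. It is $0$ if there is no such run. These numbers sum to at least $t-k$, so $S$ is a cover.

Conversely, let $S$ be a cover. Suppose the schedule has been built up to time $t-1$, where $k+1\le t\le N$, and has output the first $o_c$ elements of each color $c$. Then
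$$\sum_c o_c=t-1-k<\sum_c r_{S,c}(t),$$
so some $b=(c,e)\in S$ has $r_b(t)\ge o_c+1$. Output elements number $o_c+1,\dots,A_c(e)$ of color $c$ at times $t,t+1,\dots$. The element output at time $t+j$ has arrived, because
$$o_c+1+j\le\min\{r_b(t)+j,\;A_c(e)\}=r_b(t+j)\le A_c(t+j).$$
This step costs at most $w_b$. From now on $o_c\ge A_c(e)$, so $b$ is never chosen again. □

### 2.1 Linear Programming Formulation

There is a variable $x_b\ge0$ for each block, and the objective is to minimize $\sum_b w_bx_b$. For every time $t\in[1,N]$ and every vector $(\rho_c)$ of nonnegative integers with $d:=t-k-\sum_c\rho_c>0$, we impose
$$\sum_b x_b\,\min\big\{(r_b(t)-\rho_{c(b)})^+,\;d\big\}\;\ge\; d. \tag{2.2}$$
In words, if $\rho_c$ elements of each color $c$ are released for free, then $d$ more are still needed. Let $\mathsf{Cost}_{\mathsf{LP}}$ be the optimal value.

**LEMMA 2.2.** *We have $\mathsf{Cost}_{\mathsf{LP}}\le\mathsf{OPT}$, and an optimal LP solution can be found in polynomial time.*

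*Proof.* Every cover $S$ satisfies
$$\sum_{b\in S}(r_b(t)-\rho_{c(b)})^+\ge\sum_c\big(r_{S,c}(t)-\rho_c\big)\ge d.$$
The left side remains at least $d$ when each term is capped at $d$. So the indicator vector of $S$ is feasible, and Lemma 2.1 gives the first claim.

By the ellipsoid method [13], a rational LP whose individual constraints have polynomial encoding length is solvable in polynomial time, given a polynomial-time separation oracle. To separate (2.2), try all $t$ and $d$. With these fixed, the left side has the form $\sum_c f_c(\rho_c)$, and we must minimize it subject to $\sum_c\rho_c=t-k-d$. Dynamic programming over the colors does this, with the partial sum of the $\rho_c$, an integer in $[0,n]$, as the state. □

### 2.2 A Useful Lemma

The *gain* of a block $b$ with respect to a set $S$ is
$$g_b(t)=\big(r_b(t)-r_{S,c(b)}(t)\big)^+.$$
When a set $T$ is added to $S$, only the best gain of each color counts:
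$$D_{S\cup T}(t)=D_S(t)-\sum_c\max_{b\in T_c}g_b(t). \tag{2.3}$$

**LEMMA 2.3.** *Every gain is a trapezoid. That is, $g_b(t)=\big(\min\{h,\;t-\alpha,\;\beta-t\}\big)^+$ for some integers $h,\alpha,\beta$ depending on $b$ and $S$, where $\beta=\infty$ is allowed.*

*Proof.* Let $b=(c,e)$. Then $g_b$ is the minimum of $r_b^+$ and the functions $(r_b-r_{b'})^+$ for $b'=(c,e')\in S$. We have $r_b(t)=\min\{A_c(e),\,t-e+A_c(e)\}$. For $r_b-r_{b'}$ there are two cases.

- If $e'\le e$, put $h'=A_c(e)-A_c(e')\le e-e'$. Then $r_b(t)-r_{b'}(t)=\min\{h',\,t-e+h'\}$ for $t\ge e'$, and both sides are nonpositive for $t<e'$.
- If $e'>e$, put $\beta'=e'-A_c(e')+A_c(e)\le e'$. Then $r_b(t)-r_{b'}(t)=\min\{\beta'-e,\,\beta'-t\}$ for $t\le e'$, and both sides are nonpositive for $t>e'$.

So $g_b$ is the positive part of a minimum of affine functions of slopes $0$, $1$ and $-1$. Keep the lowest function of each slope. □

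## 3 Weighted Reordering Buffer

This section proves Theorem 1.1 by rounding an optimal LP solution $x$ to a cover. We call $x_b$ the *mass* of $b$.

### 3.1 Algorithm and Analysis Overview

The rounding has four steps. We define each step here and state what it achieves. The proofs are in Section 3.3.

**Step i: Thresholds.** Let $S$ consist of the blocks $(c,e)$ with
$$\Big\lfloor 16\sum_{e'\le e}x_{(c,e')}\Big\rfloor>\Big\lfloor 16\sum_{e'<e}x_{(c,e')}\Big\rfloor .$$
From now on $D=D_S$, and gains are taken with respect to this $S$. The point of this step is that the LP must meet any remaining deficit using only a little mass from each color. This leaves room for an integral solution to meet the deficit twice over.

**LEMMA 3.1.** *We have $w(S)\le16\,\mathsf{Cost}_{\mathsf{LP}}$. For every color $c$ and time $t$, the blocks $b$ of color $c$ with $g_b(t)>0$ have total mass at most $1/16$.*

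**Step ii: Checkpoints.** Deficits grow by at most one per time step, so meeting the deficit twice over at time $t$ also takes care of the next $D(t)$ steps. Accordingly, let $t_1$ be the first time in $[1,N]$ with positive deficit. Let $t_{i+1}$ be the first time in $[t_i+D(t_i),N]$ with positive deficit, for as long as one exists. This defines *checkpoints* $t_1<\dots<t_m$, where $m=0$ if $S$ is already a cover. Put $u_i=D(t_i)/2$.

**LEMMA 3.2.** *If $\sum_c\max_{b\in T_c}g_b(t_i)\ge4u_i$ for every $i\in[1,m]$, then $S\cup T$ is a cover.*

**Step iii: Rectangles.** As we will see, checkpoint $t_i$ is at distance at least $u_i$ from its neighbors. So once gains at $t_i$ are capped at $u_i$, the sloping sides of a trapezoid matter only at its first and last checkpoints.

**LEMMA 3.3.** *For each block $b$, the set $\{i: g_b(t_i)>0\}$ can be partitioned into at most three intervals. Each interval $I$ has an integer $h\ge1$ such that $\min\{g_b(t_i),u_i\}=\min\{h,u_i\}$ for all $i\in I$.*

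For each such interval, create a *rectangle* $q$ with base $I_q=I$. Its height $h_q$ is $h$ rounded down to a power of two. It inherits its color, its cost $w_q$ and its mass $x_q$ from $b$. For a rectangle $q$ and a set $M$ of rectangles, define
$$a_q(i)=\begin{cases}\min\{h_q/u_i,\,1\}& i\in I_q,\\ 0& i\notin I_q,\end{cases}\qquad\qquad \mathrm{cov}_M(i)=\sum_c\max_{q\in M_c}a_q(i).$$
Call $M$ *feasible* if $\mathrm{cov}_M(i)\ge4$ for all $i\in[1,m]$.

**Step iv: Local ratio.** It remains to find a cheap feasible set.

**LEMMA 3.4.** *Suppose that for every $i\in[1,m]$:*

- *(a) $\sum_q x_qa_q(i)\ge1/2$, and*
- *(b) for each color, the rectangles $q$ of that color with $i\in I_q$ have total mass at most $1/16$.*

*Then, for any nonnegative rational costs $w_q$, a feasible set $M$ with $w(M)\le120\sum_q w_qx_q$ can be found in polynomial time.*

### 3.2 Algorithm

The algorithm solves the LP, performs Steps i–iii, and calls the procedure below on the rectangle costs. Let $T$ be the set of blocks that have a rectangle in the returned set. The algorithm turns $S\cup T$ into a schedule by Lemma 2.1.

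**Algorithm:** $\mathtt{Round}(w)$

1. Let $Z=\{q:w_q=0\}$. If $Z$ is feasible, return $Z$.
2. Among the indices $i$ with $\mathrm{cov}_Z(i)<4$, let $p$ be one with the largest $u_i$. Set $v_q=a_q(p)$ for $q\notin Z$, and $v_q=0$ for $q\in Z$.
3. Let $\delta=\min\{w_q/v_q: v_q>0\}$, and let $M=Z\cup\mathtt{Round}(w-\delta v)$.
4. While some $q\in M\setminus Z$ can be deleted with $M$ staying feasible, delete it. Return $M$.

### 3.3 Analysis

**Proof of Lemma 3.1.** By construction $|S_c|\le16\sum_e x_{(c,e)}$, which gives the cost bound. Now fix $c$ and $t$. By (P2), the values $e$ with $r_{(c,e)}(t)>r_{S,c}(t)$ form an interval. None of these blocks is in $S$, so the floor in Step i does not increase anywhere on this interval. Hence their total mass is less than $1/16$. □

**Proof of Lemma 3.2.** By (2.3), $D_{S\cup T}(t_i)\le D(t_i)-4u_i=-D(t_i)$. By (2.1), it follows that $D_{S\cup T}(t)\le0$ for $t\in[t_i,\,t_i+D(t_i)]$. By the choice of checkpoints, every time $t\in[1,N]$ outside these windows has $D_{S\cup T}(t)\le D(t)\le0$. □

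**Proof of Lemma 3.3.** We have $t_{i+1}-t_i\ge D(t_i)\ge u_i$. Also, by (2.1),
$$2u_{i+1}=D(t_{i+1})\le D(t_i)+(t_{i+1}-t_i)\le2(t_{i+1}-t_i).$$
So each checkpoint $t_i$ is at distance at least $u_i$ from its neighbors.

Take $h,\alpha,\beta$ from Lemma 2.3. We may assume $h\ge1$, since otherwise $g_b=0$. The indices with $g_b(t_i)>0$ are those with $\alpha<t_i<\beta$, so they are consecutive. Make the first and the last of them singleton intervals, each with its own value $g_b(t_i)$.

For every other such index $i$, both neighbors of $t_i$ lie in $(\alpha,\beta)$. Hence $t_i-\alpha\ge u_i$ and $\beta-t_i\ge u_i$, and so $\min\{g_b(t_i),u_i\}=\min\{h,u_i\}$. These indices form the third interval. □

**Proof of Theorem 1.1.** If $q$ is a rectangle of block $b$ and $i\in I_q$, then Lemma 3.3 and the rounding of heights give
$$\tfrac12\min\{g_b(t_i)/u_i,\,1\}\;\le\; a_q(i)\;\le\; g_b(t_i)/u_i. \tag{3.1}$$
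A block $b$ has exactly one rectangle whose base contains $i$ if $g_b(t_i)>0$, and none otherwise. So condition (b) of Lemma 3.4 follows from Lemma 3.1.

For condition (a), apply (2.2) with $t=t_i$ and $\rho_c=r_{S,c}(t_i)$, so that $d=2u_i$. Together with (3.1), this gives
$$\sum_q x_qa_q(i)\;\ge\;\frac1{2u_i}\sum_b x_b\min\{g_b(t_i),u_i\}\;\ge\;\frac1{4u_i}\sum_b x_b\min\{g_b(t_i),2u_i\}\;\ge\;\frac12 .$$

Each block has at most three rectangles, so Lemma 3.4 yields a feasible $M$ with $w(M)\le360\,\mathsf{Cost}_{\mathsf{LP}}$. By (3.1), the corresponding set $T$ of blocks satisfies
$$\sum_c\max_{b\in T_c}g_b(t_i)\ge u_i\,\mathrm{cov}_M(i)\ge4u_i\qquad\text{for all } i.$$
Thus $S\cup T$ is a cover by Lemma 3.2. By Lemmas 2.1, 3.1 and 2.2, the resulting schedule costs at most
$$w(S)+w(M)\le(16+360)\,\mathsf{Cost}_{\mathsf{LP}}\le376\,\mathsf{OPT}.$$
There are at most $nN$ blocks, and every step is deterministic and takes polynomial time. □

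#### 3.3.1 Proof of Lemma 3.4

We show that $\mathtt{Round}(w)$ returns a feasible set of cost at most $120\,w\cdot x$, by induction on the number of rectangles of positive cost. If $Z$ is feasible, it has cost $0$ and we are done. Otherwise, let $p$ and $v$ be as in line 2.

**CLAIM 3.5.** $v\cdot x\ge1/4$.

*Proof.* By (b), $\sum_{q\in Z}x_qa_q(p)\le\mathrm{cov}_Z(p)/16<1/4$. Subtract this from (a). □

In particular $v\ne0$, so $\delta$ is defined. The vector $w'=w-\delta v$ is nonnegative, vanishes on $Z$, and has fewer positive entries than $w$. By induction, the recursive call returns a feasible set of $w'$-cost at most $120\,w'\cdot x$. Neither adding $Z$ nor deleting rectangles raises this cost. So the final set $M$ is feasible, and
$$w'(M)\le120\,w'\cdot x. \tag{3.2}$$

**CLAIM 3.6.** $v(M)\le30$.

*Proof.* After line 4, every $q\in M\setminus Z$ has a *witness*: an index $i(q)$ with $\mathrm{cov}_{M\setminus\{q\}}(i(q))<4$. It has three properties.

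1. $u_{i(q)}\le u_p$. This follows from $Z\subseteq M\setminus\{q\}$ and the choice of $p$.
2. $\mathrm{cov}_M(i(q))<5$, because $q$ contributes at most $1$.
3. $i(q)\in I_q$, and $a_q(i(q))>a_{q'}(i(q))$ for every other $q'\in M$ of the same color. Otherwise deleting $q$ would not lower the coverage at $i(q)$.

Let $R=\{q\in M: v_q>0,\ i(q)\ge p\}$. We show that $v(R)\le15$, and may assume $R\neq\emptyset$. The base of each $q\in R$ contains $p$ and $i(q)$, and hence every index between them. So the smallest witness $j$ of a member of $R$ lies in all these bases. By property 1, $a_q(p)\le a_q(j)$ for all $q\in R$. By property 2,
$$\mathrm{cov}_R(p)\le\mathrm{cov}_M(j)<5 .$$

Next, take distinct $q,q'\in R$ of the same color, named so that $i(q)\le i(q')$. Both bases contain $i=i(q)$, so property 3 gives $\min\{h_{q'},u_i\}<\min\{h_q,u_i\}$. Therefore
$$h_{q'}<h_q\qquad\text{and}\qquad h_{q'}<u_i\le u_p .$$
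Thus, for each color $c$, the heights in $R_c$ are distinct powers of two, and at most one of them is $u_p$ or more.

Let $\mu_c=\max_{q\in R_c}a_q(p)$. The members of $R_c$ of height below $u_p$ have $v_q=h_q/u_p$. These values are distinct terms of a geometric series of ratio $2$, so they sum to at most $2\mu_c$. The remaining member, if there is one, adds at most $\mu_c$. Hence
$$v(R)\le3\sum_c\mu_c=3\,\mathrm{cov}_R(p)<15 .$$
By symmetry, the rectangles with $v_q>0$ and $i(q)<p$ also contribute at most $15$. □

The two claims give $v(M)\le120\,v\cdot x$. Adding $\delta$ times this inequality to (3.2) gives $w(M)\le120\,w\cdot x$, which completes the induction.

Finally, the depth of the recursion is at most the number of rectangles. Each nonzero $v_q$ is an integer in $[1,n]$ divided by $2u_p$, so each call multiplies the common denominator of the costs by at most $n$. Costs never increase, so all numbers have polynomial length and the procedure runs in polynomial time. □
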